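# Beyond Rank Preservation: A Short Proof of Identification for Positive and Negative Causal Contributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An average causal effect is the difference between a positive and a negative contribution of individual effects. Kawakami and Tian (2026a) identify both contributions under exogeneity and a monotonicity assumption, for binary treatments and for stochastic interventions on continuous treatments. Their proof invokes an earlier identification theorem whose hypotheses include outcome densities with a common support. In this paper, we give a self-contained proof of a few lines. Monotonicity makes two events nested, and nested events intersect in the smaller one. No density, support, finiteness, or rank condition is needed. The same calculation yields the bounds that hold without monotonicity. A single quantile construction proves their sharpness statements and also shows that the upper bounds are sharp for shift interventions.

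**Keywords:** Causal effect heterogeneity · Identification · Monotonicity · Sharp bounds

## 1 Introduction

A treatment can help some subjects and harm others who have the same covariates. The *conditional average causal effect (CACE)*, $\mathbb E[Y_1-Y_0\mid W=w]$, records only the balance. Kawakami and Tian (2026a) separate the two sides through the measures P-CACE and N-CACE, and through P-CPICE and N-CPICE for stochastic interventions. Their main result, Theorem 12, identifies the latter pair from observed distributions and contains their Theorem 6 on the former pair. Their Theorems 7 and 13 give the accompanying bounds.

Their identification proof rests on Theorem 4.2 of Kawakami, Kuroki, and Tian (2024). That work passes from monotonicity of potential outcomes to monotonicity of the structural function in an ordered latent variable. It explains its formula by measuring the subjects between two non-crossing trajectories. It also requires densities with a common support (Assumption 4.5 there), which Theorems 6 and 12 do not assume. More recent results treat comonotonic potential outcomes (Kawakami and Tian, 2026b, Theorem 1) and treatments that harm nobody (Chaoge et al., 2026, Corollary 1). Both hypotheses are stronger than the one considered here.

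In this paper, we work directly with the events $A=\{Y_{x_0}<y\}$ and $B=\{Y_{x_1}<y\}$. The monotonicity assumption says that one contains the other up to a null set. Hence
$$
\mathbb P(A\setminus B)=\mathbb P(A)-\mathbb P(A\cap B)=\mathbb P(A)-\min\{\mathbb P(A),\mathbb P(B)\}.
$$
Exogeneity makes the right side observable, and integration proves the main theorem. The latent order, the trajectories, and the regularity conditions all disappear.

This calculation for two events is classical. It is the equality case of a Fréchet (1935) inequality, and it underlies identification for binary outcomes (Pearl, 1999; Tian and Pearl, 2000). The closest recent statement is Proposition 2 of Kawakami and Tian (2026b), which concerns binary outcomes. Kawakami, Kuroki, and Tian (2024) also note that their assumption can be read on a binarized outcome. Our contribution is to show that this calculation alone proves the theorem in full.

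We state the results first for binary treatments and then for stochastic interventions. Appendix A compares the available arguments, and Appendix B contains the proofs. The proof of the main theorem is Appendix B.1.

## 2 Notation and Background

We follow the notation of Kawakami and Tian (2026a). The domain of a variable $V$ is $\Omega_V$, the outcome is real valued, and $t^+=\max\{t,0\}$. Integrals of non-negative functions may equal $+\infty$.

**Structural causal models.** The structural causal model (SCM) $\mathcal M$ consists of measurable equations
$$
Y:=f_Y(X,W,U_Y),\qquad X:=f_X(W,U_X),\qquad W:=f_W(U_W)
$$
for an outcome $Y$, a treatment $X$, and covariates $W$. The potential outcome under treatment $x$ is $Y_x=f_Y(x,W,U_Y)$. We write
$$
\alpha(y;x,w)=\mathbb P(Y<y\mid X=x,W=w),\qquad \alpha_i=\alpha(y;x_i,w)\quad(i=0,1).
$$

**Probabilities of causation.** For treatment levels $x_0,x_1$ and a threshold $y$, the probabilities of an upward and a downward crossing are
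$$
p=\mathbb P(Y_{x_0}<y\le Y_{x_1}\mid W=w),\qquad n=\mathbb P(Y_{x_1}<y\le Y_{x_0}\mid W=w).
$$
The two identifying assumptions are as follows.

**Assumption 1** (Conditional exogeneity). For every $x\in\Omega_X$, $Y_x$ is independent of $X$ given $W$.

**Assumption 2** (Conditional monotonicity). At every $(x_0,x_1,y,w)$, either $p=0$ or $n=0$.

Which of the two probabilities vanishes may change from point to point. As is implicit in the original pointwise statements, conditional distributions are fixed measurable versions, defined at the treatment levels in use. Assumption 1 is understood for these versions, so that
$$
\mathbb P(Y_x<y\mid W=w)=\mathbb P(Y_x<y\mid X=x,W=w)=\alpha(y;x,w). \tag{1}
$$

**Binary treatment.** With $(x_0,x_1)=(0,1)$, the two contributions are
$$
\text{P-CACE}(w)=\int_{\Omega_Y}p\,dy,\qquad \text{N-CACE}(w)=\int_{\Omega_Y}n\,dy .
$$

**Continuous treatment.** A pair of stochastic interventions has a joint distribution $\kappa(dx_0,dx_1\mid w)$, over which counterfactual probabilities are averaged. Put $d\mu=dy\,\kappa(dx_0,dx_1\mid w)$ on $\Omega_Y\times\Omega_X^2$. The contributions to the *conditional population intervention causal effect (CPICE)* are
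$$
\text{P-CPICE}(w,\kappa)=\int p\,d\mu,\qquad \text{N-CPICE}(w,\kappa)=\int n\,d\mu. \tag{2}
$$
The point mass $\kappa=\delta_{(0,1)}$ gives P-CACE and N-CACE. Kawakami and Tian (2026a) assume that these quantities are finite. We impose finiteness only where stated.

**Sharpness.** A bound is *sharp* if it is attained by an SCM of the form $\mathcal M$ that satisfies Assumption 1 and has the given distribution of $(X,W)$ and the given function $\alpha$.

## 3 Contributions to CACE

This section states the calculation at one threshold and its consequences for a binary treatment.

### 3.1 Crossing probabilities at a single threshold

The following lemma holds for any two treatment levels.

**Lemma 1.** *Under SCM $\mathcal M$ and Assumption 1, at every $(x_0,x_1,y,w)$,*
$$
(\alpha_0-\alpha_1)^+\le p\le\min\{\alpha_0,1-\alpha_1\},\qquad
(\alpha_1-\alpha_0)^+\le n\le\min\{\alpha_1,1-\alpha_0\}.
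$$
*Each lower bound is an equality if and only if $p=0$ or $n=0$.*

### 3.2 Identification of P-CACE and N-CACE

The equality case gives Theorem 6 of Kawakami and Tian (2026a).

**Theorem 2** (Identification of P-CACE and N-CACE). *Under SCM $\mathcal M$ and Assumptions 1 and 2, for every $w$,*
$$
\text{P-CACE}(w)=\int_{\Omega_Y}(\alpha_0-\alpha_1)^+dy,\qquad
\text{N-CACE}(w)=\int_{\Omega_Y}(\alpha_1-\alpha_0)^+dy .
$$

Two examples show what a proof at full strength has to cover. Neither has covariates, and $X$ is independent of the outcome noise.

**Example 1 (No density).** Let $Y:=XU_Y$ with binary $X$ and $U_Y\sim\mathcal N(0,1)$, as in Example 2 of Kawakami and Tian (2026a). Since $Y_0=0$, we have $p=0$ for $y\le0$ and $n=0$ for $y>0$. Theorem 2 applies, although $Y_0$ has no density.

**Example 2 (No rank preservation).** Let $Y:=U_1+XU_2$ with independent $U_1\sim\mathcal N(0,1)$ and $U_2\sim\mathrm{Unif}(0,1)$. Assumption 2 holds because $Y_x$ increases in $x$. Every $Y_x$ has a positive density on $\mathbb R$. However, $(Y_0,Y_1)$ has a positive density on the strip $0<y_1-y_0<1$. Subjects near $(0,0.9)$ and subjects near $(0.2,0.3)$ therefore change order under treatment. Thus $Y_0$ and $Y_1$ cannot both be increasing, or both be decreasing, functions of one totally ordered latent variable.

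**Remark.** Example 2 shows that Assumption 2 does not imply monotonicity of $f_Y$ in its latent argument. That implication is part of the equivalence stated in Theorem 4.1 of Kawakami, Kuroki, and Tian (2024). An argument through non-crossing trajectories therefore covers only some of the models in Theorem 2. Their formula for $p$ is nevertheless correct, by Lemma 1.

### 3.3 Bounding P-CACE and N-CACE

Without monotonicity, we recover Theorem 7 of Kawakami and Tian (2026a).

**Theorem 3** (Bounds for P-CACE and N-CACE). *Under SCM $\mathcal M$ and Assumption 1, for every $w$,*
$$
\begin{aligned}
\int_{\Omega_Y}(\alpha_0-\alpha_1)^+dy&\le\text{P-CACE}(w)\le\int_{\Omega_Y}\min\{\alpha_0,1-\alpha_1\}\,dy,\\
\int_{\Omega_Y}(\alpha_1-\alpha_0)^+dy&\le\text{N-CACE}(w)\le\int_{\Omega_Y}\min\{\alpha_1,1-\alpha_0\}\,dy .
\end{aligned}
$$
*All four bounds are sharp.*

The attaining models use the classical comonotonic and countermonotonic couplings (see Cambanis, Simons, and Stout, 1976), as does the original proof. We verify the required properties directly.

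## 4 Contributions to CPICE

Lemma 1 holds point by point, so stochastic interventions change only the measure of integration.

### 4.1 Identification of P-CPICE and N-CPICE

The main result is Theorem 12 of Kawakami and Tian (2026a). We state it without their finiteness assumption and add a converse.

**Theorem 4** (Identification of P-CPICE and N-CPICE). *Under SCM $\mathcal M$ and Assumptions 1 and 2, for every $w$ and $\kappa$,*
$$
\begin{aligned}
\text{P-CPICE}(w,\kappa)&=\int_{\Omega_X^2}\int_{\Omega_Y}\big(\alpha(y;x_0,w)-\alpha(y;x_1,w)\big)^+dy\,\kappa(dx_0,dx_1\mid w),\\
\text{N-CPICE}(w,\kappa)&=\int_{\Omega_X^2}\int_{\Omega_Y}\big(\alpha(y;x_1,w)-\alpha(y;x_0,w)\big)^+dy\,\kappa(dx_0,dx_1\mid w).
\end{aligned}\tag{3}
$$
*Conversely, under Assumption 1 alone, if either equality holds with a finite value, then $\min\{p,n\}=0$ for $\mu$-almost every $(y,x_0,x_1)$.*

The converse parallels the description of optimal transport plans for the distance cost on the line (Di Marino and Louet, 2017, Proposition 3.1).

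### 4.2 Bounding P-CPICE and N-CPICE

We say that a set $S\subseteq\Omega_X$ *separates* $(x_0,x_1)$ if exactly one of $x_0\in S$ and $x_1\in S$ holds.

**Theorem 5** (Bounds for P-CPICE and N-CPICE). *Under SCM $\mathcal M$ and Assumption 1, for every $w$ and $\kappa$,*
$$
\begin{aligned}
\int(\alpha_0-\alpha_1)^+d\mu&\le\text{P-CPICE}(w,\kappa)\le\int\min\{\alpha_0,1-\alpha_1\}\,d\mu,\\
\int(\alpha_1-\alpha_0)^+d\mu&\le\text{N-CPICE}(w,\kappa)\le\int\min\{\alpha_1,1-\alpha_0\}\,d\mu .
\end{aligned}
$$
*The lower bounds are sharp, and the upper integrands are pointwise sharp whenever $x_0\ne x_1$. The integrated upper bounds are sharp if some measurable set separates $\kappa(\cdot\mid w)$-almost every pair.*

The last sentence goes beyond Theorem 13 of Kawakami and Tian (2026a), who make no sharpness claim for the integrated upper bounds. It covers every shift $x_1=x_0+d$ with $d\ne0$, because
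$$
S=\{x\in\Omega_X:\lfloor x/d\rfloor\text{ is odd}\}
$$
separates all such pairs. In particular, it covers the shift of body mass index by 3 in their application. Some condition on $\kappa$ is needed, as the next example shows.

**Example 3 (An upper bound that is not sharp).** Let $\alpha(y;x,w)=y$ on $\Omega_Y=[0,1]$. Fix three treatment levels, and let $\kappa$ be uniform on the six ordered pairs of distinct levels. If $k$ of a subject's three potential outcomes lie below $y$, then $k(3-k)\le2$ pairs cross $y$ upward. Together with Lemma 1, this gives
$$
\text{P-CPICE}(w,\kappa)\le\int_0^1\min\{y,1-y,\tfrac13\}\,dy=\tfrac29
$$
in every compatible model. The upper bound in Theorem 5 is $1/4$.

## 5 Conclusion

Identification of positive and negative causal contributions follows from the nesting of two events at each threshold. The identification formula and the lower bound are the equality and inequality cases of one calculation. The proof also clarifies what must be defended in an application: subjects may change rank, provided that no threshold is crossed in both directions with positive probability.

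The integrated upper bounds are sharp for binary treatments and for shifts. We have not determined the sharp upper bound for an arbitrary $\kappa$.

## Appendix A. Summary Table of Identification Arguments

The table lists what each argument uses to identify a crossing probability once the marginal distributions are known.

| Source | Hypotheses | Ingredients |
|---|---|---|
| Pearl (1999); Tian and Pearl (2000) | Binary outcome, $Y_1\ge Y_0$ | Binary response types |
| Kawakami, Kuroki, and Tian (2024), invoked by Kawakami and Tian (2026a) | Assumption 2, densities, common support | Ordered latent variable, non-crossing trajectories |
| Chaoge et al. (2026) | $Y_1\ge Y_0$ | Bounds for two thresholds, specialized to one |
| Kawakami and Tian (2026b) | Comonotonicity | Identification of the whole joint distribution |
| This paper | Assumption 2 | Intersection of two nested events |

## Appendix B. Proofs

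No result from the cited papers is used below.

### B.1 Identification

**Proof of Lemma 1.** Take all probabilities given $W=w$. Put $A=\{Y_{x_0}<y\}$ and $B=\{Y_{x_1}<y\}$, so that $p=\mathbb P(A\setminus B)$ and $n=\mathbb P(B\setminus A)$. By (1), $\mathbb P(A)=\alpha_0$ and $\mathbb P(B)=\alpha_1$. Hence
$$
p=\alpha_0-\mathbb P(A\cap B)\ \ge\ \alpha_0-\min\{\alpha_0,\alpha_1\}=(\alpha_0-\alpha_1)^+ .
$$
Equality holds exactly when $\mathbb P(A\cap B)$ equals $\mathbb P(A)$ or $\mathbb P(B)$, that is, when $p=0$ or $n=0$. The upper bound holds because $A\setminus B$ lies in both $A$ and $B^c$. Exchanging $A$ and $B$ gives the statements for $n$. ∎

**Proof of Theorems 2 and 4.** Under Assumption 2, Lemma 1 gives $p=(\alpha_0-\alpha_1)^+$ and $n=(\alpha_1-\alpha_0)^+$ everywhere. Substitution into (2) gives (3), and $\kappa=\delta_{(0,1)}$ gives Theorem 2.

For the converse, two ordered non-negative functions with the same finite integral agree almost everywhere, so the equality case of Lemma 1 applies. ∎

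### B.2 Bounds and sharpness

**Proof of Theorems 3 and 5.** The bounds follow by integrating Lemma 1. For sharpness, define the quantile function
$$
Q(v;x,w)=\sup\{t\in\mathbb R:\alpha(t;x,w)\le v\},\qquad 0<v<1.
$$
The function $\alpha(\cdot\,;x,w)$ is non-decreasing and left-continuous, with limits $0$ and $1$. The set in braces is therefore the closed half-line ending at the finite point $Q(v;x,w)$. Thus
$$
Q(v;x,w)<y\iff v<\alpha(y;x,w). \tag{4}
$$
In particular, $Q$ is jointly measurable.

Fix a measurable $S\subseteq\Omega_X$. Let $V\sim\mathrm{Unif}(0,1)$ be independent of $(U_X,U_W)$, and put $V_x=1-V$ for $x\in S$ and $V_x=V$ otherwise. Let $\mathcal M_S$ keep the mechanisms of $X$ and $W$ and use the outcome equation
$$
Y:=Q(V_X;X,W).
$$
This model satisfies Assumption 1 because $V$ is independent of $(X,W)$. Each $V_x$ is uniform, so by (4) the model reproduces $\alpha$. Any values outside $\Omega_Y$ have probability zero for each $(x,w)$ and can be replaced by a fixed point of $\Omega_Y$.

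By (4) again, the upward crossing probability in $\mathcal M_S$ is the length of an interval:
$$
p=\mathbb P(V_{x_0}<\alpha_0,\ V_{x_1}\ge\alpha_1)=
\begin{cases}
\min\{\alpha_0,1-\alpha_1\}&\text{if $S$ separates }(x_0,x_1),\\
(\alpha_0-\alpha_1)^+&\text{otherwise.}
\end{cases}
$$
Indeed, $V_{x_1}=1-V_{x_0}$ in the first case and $V_{x_1}=V_{x_0}$ in the second. The same formula with the indices exchanged gives $n$.

Hence $S=\varnothing$ attains both lower bounds, and a set that separates almost every pair attains both upper bounds. The choice $S=\{x_1\}$ gives pointwise sharpness for $x_0\ne x_1$. The choice $S=\{1\}$, with $\kappa=\delta_{(0,1)}$, completes Theorem 3. ∎

**Remark (Models with finite contributions).** The sharpness statements of Kawakami and Tian (2026a) also hold within their class of models, where both contributions are finite at every $w$. Suppose that the given model is in this class. Then so is $\mathcal M_\varnothing$, since its contributions are no larger. This settles the lower bounds.

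For the upper bounds of Theorem 3, each upper integrand exceeds the corresponding lower one by $\min\{\alpha_0,\alpha_1,1-\alpha_0,1-\alpha_1\}$. The two upper bounds are therefore finite at the same values of $w$. Using $\mathcal M_{\{1\}}$ at those values and $\mathcal M_\varnothing$ elsewhere attains every finite upper bound within the class.

An infinite upper bound cannot be improved either. Put $V_0=V$. Put $V_1=1-V$ on $E_\varepsilon=\{\varepsilon\le V\le1-\varepsilon\}$ and $V_1=V$ elsewhere, so that $V_1$ is still uniform. By Tonelli's theorem, P-CACE and N-CACE are the expected lengths of $\Omega_Y\cap(Y_0,Y_1]$ and $\Omega_Y\cap(Y_1,Y_0]$ given $W=w$. Both are finite, because the outcomes are bounded on $E_\varepsilon$ and agree with those of $\mathcal M_\varnothing$ outside it. On $E_\varepsilon$ the outcomes agree with those of $\mathcal M_{\{1\}}$. By monotone convergence, the expectations over $E_\varepsilon$ increase to the upper bounds as $\varepsilon\downarrow0$.
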